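# A Short Proof of Global Convergence for a Truncated Three-Term Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baluch, Salleh, Alhawarat, and Roslan introduced a three-term conjugate gradient (CG) method and stated that, with the Wolfe line search, it gives $\liminf\|g_k\|=0$ whenever the level set is bounded and the gradient is Lipschitz continuous. Their argument uses the nonnegative part of the CG parameter and the sufficient descent condition. We give a short, self-contained proof in that setting. One potential function replaces the usual analysis of slowly turning directions and blocks of steps, and it also yields an explicit iteration bound. Two examples show that the conclusion can fail without truncation, as in the printed form of their algorithm, or if truncation destroys descent. For uniformly convex functions no truncation is needed.

## 1. Introduction

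Conjugate gradient methods need only a few vectors of storage, which makes them a standard choice for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0, \tag{2}$$

where $g_k=g(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean. The classical methods take $d_k=-g_k+\beta_kd_{k-1}$ with, for example,

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}$$

(Hestenes and Stiefel [1]; Fletcher and Reeves [2]; Polak and Ribière [3] and Polyak [4]). The step size $\alpha_k>0$ is chosen to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{3}$$

where $0<\rho<\sigma<1$.

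Powell [5] showed that the PRP method can fail on nonconvex functions, and Dai [6] developed such examples further for Wolfe steps. Gilbert and Nocedal [7] proved convergence for $\max\{\beta_k^{\rm PRP},0\}$ under a sufficient descent condition. Zhang et al. [8], Narushima et al. [9], and Sun and Liu [10] built that condition into the direction. The BZAU method of Baluch et al. [11] belongs to this group, and its main convergence result is [11, Theorem 6].

The proofs of this type known to us follow [7]. Assuming that the gradients stay away from zero, they proceed in four stages:

1. Derive $\sum\|d_k\|^{-2}<\infty$ from the line search.
2. Deduce that $u_k=d_k/\|d_k\|$ satisfies $\sum\|u_k-u_{k-1}\|^2<\infty$.
3. Bound the distance travelled in late blocks of iterations of a suitable length.
4. Expand the recurrence for $\|d_k\|^2$ and estimate products of the $\beta_k$ block by block.

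The shortest version we know is that of Hager and Zhang [12, Theorem 3.2], where the last stage shows that $d_k$ is bounded. The proof in [11] follows this scheme and refers to [10] for the third stage. Recent extensions [13] still rely on the framework of [7].

We bound $d_k$ in a single step. For a suitable constant $C$, the quantity $W_k=\|d_k\|e^{-Cx_k^Tu_k}$ satisfies

$$W_k\le\tfrac12W_{k-1}+\text{constant}.$$

No series, blocks, or products are needed. The geometric idea is due to Gilbert and Nocedal: a long direction hardly turns, so it cannot sustain long steps in a bounded set. We have not found this potential function in earlier work.

Section 2 gives the formulas and identifies the statement to be proved. Section 3 presents the algorithm, and Section 4 contains the convergence proofs. Section 5 gives the two examples, on which the proofs do not depend.

## 2. Motivation and Formula

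Let $\eta,\mu>0$; this includes the range $\mu>\eta\ge1$ of [11]. Using a denominator of Wei et al. [14], the BZAU method sets

$$D_k=-\eta g_{k-1}^Td_{k-1}+\mu|g_k^Td_{k-1}|,\qquad \beta_k=\frac{g_k^Ty_{k-1}}{D_k},\qquad \theta_k=\frac{g_k^Td_{k-1}}{D_k}, \tag{4}$$

$$d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1}. \tag{5}$$

Since $\beta_kg_k^Td_{k-1}=\theta_kg_k^Ty_{k-1}$, this direction satisfies

$$g_k^Td_k=-\|g_k\|^2. \tag{6}$$

Algorithm 1.1 of [11] is printed with (5). However, Section 5 of that paper says that the nonconvex result concerns $\beta_k^+=\max\{\beta_k,0\}$, and the proof uses $\beta_k^+$ together with (6); see [11, Lemma 5, (42), and (51)]. The distinction matters, because Theorem 6 of [11] is false for (5), as Example 8 shows.

The paper [11] does not explain how (6) is to be kept when $\beta_k<0$. We therefore treat all directions of the form

$$d_k=-g_k+\beta_k^+d_{k-1}-w_k,\qquad \|w_k\|\le|\theta_k|\,\|y_{k-1}\|\qquad(k\ge1), \tag{7}$$

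that satisfy, for some fixed $c>0$, the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2\qquad(k\ge0). \tag{8}$$

This covers the following cases.

**(a)** Take $w_k=\theta_ky_{k-1}$ if $\beta_k\ge0$, and $w_k=0$ otherwise. Thus (5) is replaced by $-g_k$ when $\beta_k<0$, as in the methods of [9]. Identity (6) always holds.

**(b)** Take $w_k=\beta_k^+(g_k^Td_{k-1})g_k/\|g_k\|^2$. Again (6) always holds, and $\|w_k\|\le|\theta_k|\,|g_k^Ty_{k-1}|/\|g_k\|\le|\theta_k|\,\|y_{k-1}\|$. For $\eta=1$ this is the truncated TMPRP1 method of [10].

**(c)** Take $w_k=\theta_ky_{k-1}$ for all $k$. Every run satisfying (8) is covered, and hence every run satisfying the identity (6) used in [11]. Example 9 shows that (8) is not automatic in this case.

## 3. Algorithm 1

The following is the BZAU method with truncation (a).

*Step 0.* Choose $x_0\in\mathbb R^n$, $\eta,\mu>0$, $0<\rho<\sigma<1$, and $\varepsilon\ge0$. Put $k=0$.

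*Step 1.* Stop if $\|g_k\|\le\varepsilon$.

*Step 2.* If $k=0$ or $g_k^Ty_{k-1}<0$, put $d_k=-g_k$. Otherwise compute $d_k$ from (4) and (5).

*Step 3.* Find $\alpha_k>0$ satisfying (3).

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 5.* Increase $k$ by one and return to Step 1.

## 4. Global Convergence

**Assumptions.**

(A1) The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

(A2) The gradient is Lipschitz continuous, with constant $L>0$, on an open convex set containing $\Omega$.

These are the assumptions of [11]. Since $\Omega$ is compact, $f$ has a minimum value $f_*$, and there are constants $R$ and $\gamma$ with $\|x\|\le R$ and $\|g(x)\|\le\gamma$ on $\Omega$.

By (8), $d_k$ is a descent direction whenever $g_k\ne0$. Hence $D_{k+1}>0$, and by (3) all iterates lie in $\Omega$. A Wolfe step exists along any descent direction of a $C^1$ function that is bounded below [15, Lemma 3.1], so Algorithm 1 is well defined. We take $\varepsilon=0$ and assume that $g_k\ne0$ for all $k$, since otherwise a stationary point has been found.

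The first lemma is the standard estimate behind the Zoutendijk condition.

**Lemma 1.** *Under (A1), (A2), (2), (3), and (8),*

$$f(x_k)-f(x_{k+1})\ge\kappa\frac{\|g_k\|^4}{\|d_k\|^2},\qquad \kappa=\frac{\rho(1-\sigma)c^2}{L}. \tag{9}$$

*Proof.* The second Wolfe condition and (A2) give

$$(1-\sigma)|g_k^Td_k|\le y_k^Td_k\le L\alpha_k\|d_k\|^2.$$

Insert this lower bound for $\alpha_k$ into the first Wolfe condition and use (8). □

**Definition 2.** The function $f$ is *uniformly convex* if there is $m>0$ such that $(g(x)-g(z))^T(x-z)\ge m\|x-z\|^2$ for all $x,z$. This holds when $\nabla^2f\succeq mI$, which is the definition used in [11].

We first recover the convex result [11, Theorem 4].

**Theorem 3.** *Let (A1) and (A2) hold and let $f$ be uniformly convex. Let $(x_k)$ be generated by (2) and (3), with directions given either by (5) or by (7) and (8). Then $\lim_{k\to\infty}\|g_k\|=0$.*

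*Proof.* With $\nu=\min\{\eta,\mu\}$,

$$D_k\ge\nu\,y_{k-1}^Td_{k-1}\ge\nu m\|s_{k-1}\|\|d_{k-1}\|\ge\frac{\nu m}{L}\|y_{k-1}\|\|d_{k-1}\|.$$

So $|\beta_k|\|d_{k-1}\|$ and $|\theta_k|\|y_{k-1}\|$ are each at most $L\|g_k\|/(\nu m)$. Therefore $\|d_k\|\le(1+2L/(\nu m))\|g_k\|$, and summing (9) gives $\sum\|g_k\|^2<\infty$. □

The nonconvex case rests on the next lemma, which involves neither $f$ nor a line search.

**Lemma 4.** *Let $C,M,R\ge0$. Suppose that vectors $x_k,d_k$ $(0\le k<N)$ satisfy $\|x_k\|\le R$ and $\|d_0\|\le M$, and that for $1\le k<N$,*

$$x_k=x_{k-1}+\alpha_{k-1}d_{k-1},\qquad \|d_k-\omega_kd_{k-1}\|\le M,\qquad 0\le\omega_k\le\tfrac12e^{C\|x_k-x_{k-1}\|},$$

*where $\alpha_{k-1}\ge0$. Then, for $0\le k<N$,*

$$\|d_k\|\le B:=2M(1+CR)e^{2CR}.$$

*Proof.* Define

$$W(x,d)=\|d\|\,e^{-Cx^Tu},\quad u=\frac d{\|d\|},\qquad W(x,0)=0.$$

For $\alpha,\omega\ge0$, the definition gives

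$$W(x+\alpha d,\omega d)=\omega e^{-C\|\alpha d\|}\,W(x,d). \tag{10}$$

For $\|x\|\le R$ and $d\ne0$, the gradient

$$\nabla_dW=e^{-Cx^Tu}\big(u-C(I-uu^T)x\big)$$

has norm at most $K=(1+CR)e^{CR}$. Since $W(x,\cdot)$ is also continuous at $0$, it is $K$-Lipschitz on $\mathbb R^n$.

Put $W_k=W(x_k,d_k)$. The Lipschitz bound and (10) give

$$W_k\le W(x_k,\omega_kd_{k-1})+KM=\omega_ke^{-C\|x_k-x_{k-1}\|}W_{k-1}+KM\le\tfrac12W_{k-1}+KM.$$

As $W_0\le KM$, induction yields $W_k\le2KM$. Finally, $\|d_k\|\le e^{CR}W_k\le B$. □

We can now prove the main theorem.

**Theorem 5.** *Let (A1) and (A2) hold, and let $(x_k)$ be generated by (2) and (3) with directions satisfying (7) and (8). Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, this holds for Algorithm 1 with all $\eta,\mu>0$ and $0<\rho<\sigma<1$.*

*Proof.* Fix $\delta>0$ and suppose that $\|g_k\|\ge\delta$ for $0\le k<N$. For $1\le k<N$, (4) and (8) give $D_k\ge\eta c\delta^2$ and $|\theta_k|\le1/\mu$. Set

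$$C=\frac{\gamma L}{\eta c\delta^2},\qquad M=\gamma\Big(1+\frac2\mu\Big).$$

Then $\|d_0\|\le M$, and

$$0\le\beta_k^+\le C\|s_{k-1}\|\le\tfrac12e^{C\|s_{k-1}\|},\qquad \|d_k-\beta_k^+d_{k-1}\|=\|g_k+w_k\|\le M.$$

Lemma 4 gives $\|d_k\|\le B$ for $k<N$. By (9), each of these $N$ iterations lowers $f$ by at least $\kappa\delta^4/B^2$, so

$$N\le\frac{(f(x_0)-f_*)B^2}{\kappa\delta^4}. \tag{11}$$

Hence some $k$ has $\|g_k\|<\delta$. Since $\delta$ is arbitrary and no $g_k$ vanishes, the theorem follows. □

**Remark 6.** For a fixed problem and fixed parameters, (11) shows that $\|g_k\|<\delta$ is reached within $\exp(O(\delta^{-2}))$ iterations. We do not claim that this bound is sharp.

**Remark 7.** Lemma 4 also covers Property (∗) of [7]. This property says that, when the gradient norms are bounded above and away from zero, there are $b>1$ and $\lambda>0$ such that $|\beta_k|\le b$ for all $k$, and $|\beta_k|\le1/(2b)$ whenever $\|s_{k-1}\|\le\lambda$. It implies $|\beta_k|\le\frac12e^{C\|s_{k-1}\|}$ with $C=\ln(2b)/\lambda$. Lemmas 1 and 4 therefore give the Gilbert–Nocedal theorem for two-term methods with $\beta_k\ge0$ and Property (∗), under (A1), (A2), (3), and (8).

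## 5. Numerical Examples

Both examples are exact. They use the values $(\eta,\mu)=(1,2)$ of [11] and work for all $0<\rho<\sigma<1$. Points of $\mathbb R^2$ are written $x=(\xi,\zeta)$.

**Example 8 (no truncation).** *There is a $C^\infty$ function on $\mathbb R^2$ satisfying (A1) and (A2), and a run of (2), (3), and (5), with $\|g_k\|\ge1$ for all $k$.*

When $g_k^Td_{k-1}=0$ and $\eta=1$, (5) is the PRP direction, so the failure is the one discovered by Powell [5]; see also [6]. As in those works, the iterates approach a cycle on a line. We prescribe the gradients first and construct the function last.

*Gradients.* Let $q=-3/4$ and $g_k=h_k(t_k,1)$, where

$$h_{2j}=1,\qquad h_{2j+1}=3,\qquad t_{2j}=\sqrt6\,q^j,\qquad t_{2j+1}=-q^j/\sqrt6.$$

Then $\|g_k\|\ge1$, and substitution gives

$$g_1^Tg_0=0,\qquad y_{2j}=2g_{2j+2},\qquad y_{2j+1}=-\tfrac23g_{2j+3}. \tag{12}$$

*Directions.* Define $d_k$ by $d_0=-g_0$ and (5). We claim that $g_{k+1}^Td_k=0$ for all $k$. For $k=0$ this is in (12). If $g_k^Td_{k-1}=0$, then $\theta_k=0$ and $D_k=\|g_{k-1}\|^2=y_{k-1}^Td_{k-1}$. Thus

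$$y_{k-1}^Td_k=-g_k^Ty_{k-1}+\beta_kD_k=0,$$

and (12) gives $g_{k+1}^Td_k=0$.

Consequently $d_k=P_k(1,-t_{k+1})$ for some scalar $P_k$, and (6) reads $P_kh_k(t_k-t_{k+1})=-\|g_k\|^2$. Since

$$t_{2j}-t_{2j+1}=\frac{7q^j}{\sqrt6},\qquad t_{2j+1}-t_{2j+2}=\frac{7q^j}{2\sqrt6},$$

the signs of $P_0,P_1,\dots$ repeat the pattern $-,-,+,+$.

*Points and values.* Put $x_k=(\xi_k,\zeta_k)$, where

$$\xi_k=\cos\frac{k\pi}2+\frac1{k+2},\qquad \zeta_k=\sum_{i\ge k}t_{i+1}(\xi_{i+1}-\xi_i).$$

The differences $\xi_{k+1}-\xi_k$ have the same sign pattern as $P_k$. So $s_k=\alpha_kd_k$ with $\alpha_k=(\xi_{k+1}-\xi_k)/P_k>0$. Define

$$f_k=-\sum_{i\ge k}g_i^Ts_i=-\sum_{i\ge k}h_i(t_i-t_{i+1})(\xi_{i+1}-\xi_i).$$

Both series converge, and $t_k$, $\zeta_k$, and $f_k$ are $O(\tau^k)$ with $\tau=\sqrt3/2$. We have $f_{k+1}=f_k+\alpha_kg_k^Td_k$ and $g_{k+1}^Td_k=0$. Thus these data satisfy (3), and even the strong Wolfe conditions.

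*The function.* Choose a bounded smooth $H$ equal to $3$ on $[0,\frac12]$ and to $1$ on $[-1,-\frac12]\cup[1,\frac32]$. Choose a smooth $\psi\ge0$ that vanishes on $[-2,2]$ and tends to infinity as $|\xi|\to\infty$. Let

$$F(x)=H(\xi)\zeta+\zeta^2+\psi(\xi).$$

The discrepancies

$$a_k=f_k-F(x_k)=f_k-h_k\zeta_k-\zeta_k^2,\qquad v_k=g_k-\nabla F(x_k)=(h_kt_k,-2\zeta_k)$$

are $O(\tau^k)$. Also $|\xi_i-\xi_k|\ge r_k:=(k+3)^{-2}$ whenever $i\ne k$. Take a smooth $\chi$ that equals $1$ near the origin and has compact support in the open unit disc, and set

$$f(x)=F(x)+\sum_{k\ge0}\chi\Big(\frac{x-x_k}{r_k}\Big)\big(a_k+v_k^T(x-x_k)\big).$$

The derivatives of order $p$ of the $k$th term are $O(r_k^{-p}\tau^k)$ uniformly in $x$, and these bounds are summable. Hence $f\in C^\infty$, with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Since $f-F$ is bounded, $f(x)\to\infty$ as $\|x\|\to\infty$, which gives (A1). Assumption (A2) holds on any open ball containing $\Omega$. □

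**Example 9 (truncation of $\beta_k$ alone).** *Under (A1) and (A2), choice (c) can reach a nonstationary point at which no Wolfe step exists.*

Prescribe the following data.

| $k$ | $x_k$ | $f(x_k)$ | $g_k$ |
|---|---|---|---|
| 0 | $(101,10)$ | $101$ | $(1,0)$ |
| 1 | $(100,10)$ | $100$ | $(0,10)$ |
| 2 | $(0,0)$ | $0$ | $(-1,1)$ |

Using cutoffs as above, take a smooth $f$ with these data that equals $g_2^Tx+\|x\|^2$ outside the discs of radius $1/3$ about $x_0$ and $x_1$. It satisfies (A1) and (A2).

The first two directions are $d_0=(-1,0)$ and $d_1=(-100,-10)$. Unit steps satisfy (3) and lead to $x_1$ and $x_2$. At $x_2$ we find $D_2=280$, $g_2^Ty_1=-8$, and $\theta_2=9/28$. Therefore $\beta_2^+=0$ and

$$d_2=-g_2-\theta_2y_1=\tfrac1{28}(37,53),\qquad g_2^Td_2=\tfrac47>0.$$

The ray along $d_2$ misses both discs, so $f(\alpha d_2)=\frac47\alpha+\alpha^2\|d_2\|^2$. The first condition in (3) fails for every $\alpha>0$. □

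## 6. Conclusion

Under a bounded level set and a Lipschitz gradient, the BZAU method with a truncated parameter, sufficient descent, and Wolfe steps satisfies $\liminf\|g_k\|=0$. The proof needs only the basic Wolfe estimate and one recursion for a potential function. Neither the truncation nor the descent requirement can simply be omitted in the nonconvex case. For uniformly convex functions the untruncated method converges as well.

## References

[1] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

[2] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, pp. 149–154, 1964.

[3] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 3, no. 16, pp. 35–43, 1969.

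[4] B. T. Polyak, "The conjugate gradient method in extremal problems," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 4, pp. 94–112, 1969.

[5] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, vol. 1066 of *Lecture Notes in Mathematics*, pp. 122–141, Springer, 1984.

[6] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM Journal on Optimization*, vol. 13, no. 3, pp. 693–701, 2002.

[7] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, no. 1, pp. 21–42, 1992.

[8] L. Zhang, W. Zhou, and D.-H. Li, "A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence," *IMA Journal of Numerical Analysis*, vol. 26, no. 4, pp. 629–640, 2006.

[9] Y. Narushima, H. Yabe, and J. A. Ford, "A three-term conjugate gradient method with sufficient descent property for unconstrained optimization," *SIAM Journal on Optimization*, vol. 21, no. 1, pp. 212–230, 2011.

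[10] M. Sun and J. Liu, "Three modified Polak–Ribière–Polyak conjugate gradient methods with sufficient descent property," *Journal of Inequalities and Applications*, vol. 2015, 2015.

[11] B. Baluch, Z. Salleh, A. Alhawarat, and U. A. M. Roslan, "A new modified three-term conjugate gradient method with sufficient descent property and its global convergence," *Journal of Mathematics*, vol. 2017, Article ID 2715854, 2017.

[12] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, no. 1, pp. 170–192, 2005.

[13] S. Kumar and P. Dagar, "Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization," arXiv:2612.08675, 2026.

[14] Z. Wei, G. Li, and L. Qi, "New nonlinear conjugate gradient formulas for large-scale unconstrained optimization problems," *Applied Mathematics and Computation*, vol. 179, no. 2, pp. 407–430, 2006.

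[15] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd edition, Springer, 2006.
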